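# *When the Principal Score Degenerates: Exact Expansion and Critical Anomaly Size for Dependent Correlations*

Claude

*Autonomous unpublished manuscript*

*ABSTRACT* — The principal score of $n$ data streams is the top eigenvalue of their absolute correlation matrix, divided by $n$. Chen et al. showed that it degenerates to the background mean when the number $k$ of correlated anomalies is $O(n^m)$ with $m<1$, assuming independent background correlations. We remove the independence assumption and replace their upper bound by an exact second-order expansion. In their model, the expansion doubles the exponent of the rate, which is then optimal. It also determines the critical anomaly size below which no alert threshold is reliable. For Pearson correlations over a growing window of $M=O(n^2)$ observations, this size is $n^{1/2}M^{-1/4}$ for Gaussian data. For data with a density, finite moments, and nonzero skewness or excess kurtosis, it is $\max\{n^{1/2}M^{-1/4},\,n^{3/4}M^{-1},\,nM^{-2}\}$. In the latter case we prove a central limit theorem whose variance agrees with the independent-entry prediction if and only if $n=o(M^3)$.

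## I. INTRODUCTION

*Correlated anomaly detection* (CAD) looks for a group of data streams that move together, such as the requests of a botnet or the prices of related stocks. A standard detector observes $n$ streams over a window of length $M$ and forms the matrix $\mathbf P$ of their absolute Pearson correlations. It raises an alert when the *principal score* $\rho=\lambda_1(\mathbf P)/n$ exceeds a threshold.

Chen et al. [1] identified a weakness of this detector, which they named *principal score degeneration*. Their main result, Proposition 1 of [1], concerns $k=O(n^m)$ anomalies with $m<1$. It assumes that all correlations outside the anomalous block are independent, with mean $\mu$ and variance $\sigma^2$. It concludes that $\mathbb E\rho\to\mu$ and that, with high probability,
$$\rho\le\mu+o(n^{-a})\qquad\text{for every } a<\min\{1/2,\,1-m\}.$$
Two challenges stand between this statement and a description of when the detector fails.

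- *First challenge*: sample correlations are dependent. All $\binom n2$ of them are computed from $nM$ numbers, and in the stock data of [1], $n$ is close to 7000 while $M$ is about 30. Their law also changes with $M$.
- *Second challenge*: convergence to $\mu$ defeats a fixed threshold such as 0.7, but it need not defeat a threshold that moves with $n$. To decide this, one needs both the fluctuations of $\rho$ and the exact effect of the anomalies.

We summarize the *main contributions* as follows.

1. We expand $\rho$ to second order for dependent correlations, a model that may change with $n$, and an arbitrary anomalous block subject to a row-sum bound (Proposition 1). In the model of [1], this gives the optimal two-sided rate $n^{-\min\{1,\,2-2m\}}$ (Proposition 2).
2. We find the critical anomaly size. It depends on the background level $\theta$ and on a parameter $\omega$ that measures how unevenly normal streams correlate with the background (Proposition 3):
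$$k_*=\min\Big\{\theta n,\ \max\big\{(\theta n)^{1/2},\ (\theta\omega)^{1/2}n^{3/4},\ \theta\omega n\big\}\Big\}.\tag{1}$$
3. We compute these parameters for actual Pearson correlations and derive the limit law of $\rho$ (Propositions 4–6). The independent model has $\omega=0$, so it misses two of the three terms in the maximum.
4. For a fixed window and streams with a positive density, we show that *every* threshold is unreliable for *every* $k=o(n)$, unless the standardized streams are uniformly distributed up to sign (Proposition 7).

Section III develops the theory. Section IV treats fixed windows and compares the models.

## II. RELATED WORKS

For independent entries with positive mean and no anomalies, Füredi and Komlós [2] found the Gaussian limit of the top eigenvalue. Versions for correlated Gaussian entries appear in [3, 4].

The closest works concern matrices sampled from a *fixed* kernel. Koltchinskii and Giné [5] proved spectral convergence and a central limit theorem. Chatterjee and Huang [6] proved a dichotomy for Lipschitz kernels: the top eigenvalue has either Gaussian fluctuations of order $\sqrt n$ or weighted chi-square fluctuations of order one. Aalipur [7] removed the Lipschitz condition. These theorems have no planted set. They also do not cover a growing window, where the kernel changes with $n$ and passes between the two sides of the dichotomy. Our proof of Proposition 1 shares the rank-one secular equation of [6] and the finite-rank truncation of [5, 6]. We use the truncation only to obtain a spectral gap. The expansion itself comes from an explicit approximate solution of the resolvent equation, which works uniformly over kernels and anomalies.

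Inner-product kernel matrices in growing dimension are studied in [8, 9], with a focus on the bulk and the norm after centering. Limits for arbitrary tests of a correlated Gaussian subset are studied in [10]. Our results concern the principal score specifically. Proposition 5 uses the classical method of Edgeworth expansion for studentized sums [11], and the martingale step in Proposition 6 follows Hall [12].

## III. MODEL AND INFERENCE

### A. Problem Statement

Let $\mathbf P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$ and unit diagonal. Split the indices into $k$ anomalies $K$ and normal streams $N$. Let $\mathbf B$ be the $K\times K$ block of $\mathbf P-\mathbf I$, padded with zeros. Let $\bar b$ be the average correlation between distinct anomalies, with $\bar b=0$ if $k\le1$.

All objects may depend on $n$, except constants such as $C$ and $c$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The notation $X=O_P(Y)$ means that $X/Y$ is bounded in probability.

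**Assumption 1.** Each stream has a *profile* $U_i$. The normal profiles are i.i.d. with law $\nu$. The anomalous profiles have any joint law and are independent of the normal ones. For distinct $i,j$ not both in $K$,
$$P_{ij}=f_{ij}(U_i,U_j,\xi_{ij}),$$
where the $\xi_{ij}=\xi_{ji}$ are i.i.d. uniform variables independent of the profiles. The mean $w(x,y)$ and the variance of $f_{ij}(x,y,\xi)$ are symmetric in $x,y$ and do not depend on $i,j$. The block $\mathbf B$ is arbitrary and may depend on everything else.

The model of [1] is the case of a single possible profile. For Pearson correlations, $U_i$ is the $i$th stream after centering and scaling to unit length, and $P_{ij}=|\langle U_i,U_j\rangle|$. A constant stream has profile $0$.

Let $T$ be the operator on $L^2(\nu)$ with kernel $w$, and let $\theta=\|T\|$ be its top eigenvalue.

**Assumption 2.** We have $\theta>0$, and there are constants $\gamma\in(0,1)$ and $L$ such that $\lambda_2(T)\le(1-\gamma)\theta$ and
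$$\mathbb E f_{ij}(x,U,\xi)^4\le L^4\theta^4\qquad\text{for all } i\ne j \text{ and all } x,\quad\text{where } U\sim\nu.$$

Let $\phi\ge0$ be the top eigenfunction, with $\|\phi\|_2=1$. Define it at every point by $\phi=T\phi/\theta$, so that $\phi\le L$. Put
$$\omega=\|\phi^2-1\|_2,\qquad \ell=\frac{n\rho-1}{\theta}.$$
Thresholding $\rho$ is equivalent to thresholding $\ell$.

We need two kernels:
$$S(x,y)=\frac{w(x,y)}\theta-\phi(x)\phi(y),\qquad Q(x,y)=\big\langle S(x,\cdot),\,(I-S)^{-1}S(y,\cdot)\big\rangle .$$
The operator $S$ has spectrum in $[-1,1-\gamma]$, so $|Q|\le C$. We have $(S+Q)(\cdot,y)=(I-S)^{-1}S(y,\cdot)$. Hence, for all $x$ and $y$,
$$\int S(x,z)\phi(z)\,d\nu(z)=\int Q(x,z)\phi(z)\,d\nu(z)=0,\qquad \int S(x,z)(S+Q)(z,y)\,d\nu(z)=Q(x,y).\tag{2}$$

We also write $\phi$ for the vector with entries $\phi_i=\phi(U_i)$. A subscript $N$ or $K$ on a vector sets its other coordinates to zero. Let $\mathbf A=\mathbf B/\theta$, and let $Q_{ij}=Q(U_i,U_j)$ for $i\ne j$. For distinct $i,j$ not both in $K$, let
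$$W_{ij}=P_{ij}/\theta-\phi_i\phi_j,\qquad H_{ij}=W_{ij}+Q_{ij}.$$
All remaining entries of $\mathbf Q,\mathbf W,\mathbf H$ are zero. With $1,2$ denoting two normal streams, set
$$\beta=\mathbb E[\phi_1^2W_{12}H_{12}]-\mathbb E\phi_1^4,\qquad s^2=n\omega^2+2\,\mathbb E(\phi_1\phi_2H_{12})^2 .$$

### B. Principal Score Degeneration

**Proposition 1.** *Principal Score Expansion.* Suppose Assumptions 1 and 2 hold, $k=o(n)$, and every row sum of $\mathbf B$ is at most $(1-\gamma)\theta n$. Put
$$\eta=\sqrt{\frac{k+1}n},\qquad R=1+\frac{k^2+\mathbf 1^\top\mathbf A\mathbf 1}{n}.$$
Then
$$\ell=|\phi|^2+\frac{\phi^\top\mathbf H\phi}{n}+\beta+\Gamma+O_P(\eta R),\tag{3}$$
where
$$\Gamma=\phi^\top\mathbf A(n-\mathbf A)^{-1}\phi+\frac{\phi_K^\top\mathbf Q\phi_K-|\phi_K|^4}{n}.$$

*Proof.* The number $\ell$ is the top eigenvalue of
$$(\mathbf P-\mathbf I)/\theta=\phi\phi^\top+\mathbf Z,\qquad \mathbf Z=\mathbf W+\mathbf A-\mathbf D,\qquad \mathbf D=\operatorname{diag}(\phi_i^21_{i\in N})+\phi_K\phi_K^\top .$$
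Write $R_0=1+k^2/n$. Then $R_0\le R\le2\eta^2n$, and
$$\mathbf D\succeq0,\qquad \|\mathbf D\|\le C\eta^2n,\qquad |\mathbf D\phi|\le C\eta n\sqrt{R_0},\qquad \|\mathbf A\|\le(1-\gamma)n,\qquad |\mathbf A\phi|\le Cn\sqrt R .$$
We condition on the anomalous profiles, and all estimates are uniform in them. The entries of $\mathbf W$ and $\mathbf H$ have bounded fourth moments. In particular, Frobenius norms give $\|\mathbf W_{NK}\|=O_P(\eta n)$.

*Step 1: a spectral gap.* Fix $\varepsilon>0$, and let $S'$ be the part of the spectral decomposition of $S$ with eigenvalues of modulus above $\varepsilon$. It has rank at most $C/\varepsilon^2$, and its eigenfunctions are bounded by $C/\varepsilon$. By Chebyshev's inequality, their empirical Gram matrix on the normal profiles tends to the identity in probability. So the matrix $(S'(U_i,U_j)1_{i\ne j})_{i,j\in N}$ has top eigenvalue at most $(1-\gamma+o_P(1))n$.

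Let $\mathbf W'$ be $\mathbf W_{NN}$ minus this matrix. Separating the closed walks with four distinct vertices gives
$$\mathbb E\operatorname{tr}(\mathbf W')^4\le n^4\operatorname{tr}(S-S')^4+C_\varepsilon n^3\le C\varepsilon^2n^4+C_\varepsilon n^3 .$$
Thus $\mathbb P(\|\mathbf W'\|>\gamma n/4)\le C\varepsilon^2+o(1)$. Since $\varepsilon$ is arbitrary, with probability tending to one,
$$\lambda_1(\mathbf Z)\le\max\{\lambda_1(\mathbf W_{NN}),\|\mathbf A\|\}+\|\mathbf W_{NK}\|\le(1-\gamma/2)n.\tag{4}$$

*Step 2: moment estimates.* Call a term *centered at* a normal index $i$ if integrating out $U_i$ and all $\xi_{ij}$ gives zero. Such a term is uncorrelated with any term that does not involve $i$. By (2), both $\phi_iW_{ij}$ and $\phi_iQ_{ij}$ are centered at $i$.

Put $p=\mathbf W\phi$ and $q=(\mathbf H\phi)_N=(p+\mathbf Q\phi)_N$. Use orthogonality for normal indices and the triangle inequality for anomalous ones. This gives
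$$\begin{gathered}|p|,\ |q|,\ |\mathbf Q\phi|=O_P(n\sqrt{R_0}),\qquad |p_K|,\ |(\mathbf Q\phi)_K|=O_P(\eta n\sqrt{R_0}),\\ \phi^\top\mathbf W\phi,\ \phi_N^\top\mathbf Q\phi=O_P(n+k\sqrt n),\qquad \phi^\top\mathbf Q\phi=O_P(nR_0),\qquad \phi_N^\top\mathbf H\phi_K=O_P(k\sqrt n).\end{gathered}\tag{5}$$

For distinct $i,l,j$ with $l\in N$, let $\zeta_{ilj}=(W_{il}H_{lj}-Q_{ij})\phi_j$. Then
$$(\mathbf Wq)_i=\phi_i\sum_{l\in N}W_{il}H_{il}+\sum_j\big(n-k-1_{i\in N}-1_{j\in N}\big)Q_{ij}\phi_j+\sum_{l,j}\zeta_{ilj}.\tag{6}$$
Each $\zeta_{ilj}$ has bounded second moment. By (2), it is centered at $l$, and also at $j$ when $j$ is normal. For fixed $i$, two such terms are therefore uncorrelated unless their sets $\{l,j\}\cap N$ agree. The last sum in (6) thus has second moment at most $C(n^2+nk^2)=Cn^2R_0$. The first sum and the indicator corrections have second moment $O(n^2)$. Summing over $i$ and using (5),
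$$|\mathbf Wq/n-\mathbf Q\phi|=O_P\big((\sqrt n+k)\sqrt{R_0}\big)=O_P(\eta n\sqrt{R_0}).\tag{7}$$

Now multiply (6) by $\phi_i$ and sum over $i$. The three resulting sums behave as follows.

- The first is $n^2\mathbb E[\phi_1^2W_{12}H_{12}]+O_P(n^{3/2}+nk)$, since terms on disjoint pairs of normal indices are independent.
- The second is $n\,\phi^\top\mathbf Q\phi+O_P((k+1)nR_0)$, by (5).
- In the third, $\phi_i\zeta_{ilj}$ is centered at each of its normal indices. The sum has second moment at most $C(n^3+n^2k^2+nk^4)\le Cn^3R_0^2$.

Therefore
$$p^\top q/n=\phi^\top\mathbf Q\phi+n\,\mathbb E[\phi_1^2W_{12}H_{12}]+O_P(\eta nR_0).\tag{8}$$

*Step 3: the resolvent.* Let $y=\mathbf Z\phi=p+\mathbf A\phi-\mathbf D\phi$, so that $|y|=O_P(n\sqrt R)$. We approximate $(n-\mathbf Z)^{-1}y$ by
$$u=q/n+t,\qquad t=(n-\mathbf A)^{-1}\mathbf A\phi .$$
The vector $t$ is supported on $K$, and $|t|,|u|=O_P(\sqrt R)$. Since $\mathbf Aq=0$,
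$$y-(n-\mathbf Z)u=(p+\mathbf Q\phi)_K+(\mathbf Wq/n-\mathbf Q\phi)+\mathbf Wt-\mathbf D\phi-\mathbf Du .$$
Every term on the right has norm $O_P(\eta n\sqrt R)$. By (4) and (5),
$$y^\top(n-\mathbf Z)^{-1}y=y^\top u+O_P(\eta nR)=p^\top q/n+\phi^\top\mathbf At+O_P(\eta nR).$$
Define $F(z)=\phi^\top\mathbf Z\phi+y^\top(z-\mathbf Z)^{-1}y$. We have
$$\phi^\top\mathbf D\phi=n\mathbb E\phi_1^4+|\phi_K|^4+O_P(\eta n),\qquad \phi^\top\mathbf A(\phi+t)=n\,\phi^\top\mathbf A(n-\mathbf A)^{-1}\phi,$$
and $\phi^\top(\mathbf W+\mathbf Q)\phi=\phi^\top\mathbf H\phi+\phi_K^\top\mathbf Q\phi_K$. Together with (8), these give
$$F(n)/n=\phi^\top\mathbf H\phi/n+\beta+\Gamma+O_P(\eta R).\tag{9}$$

*Step 4: the eigenvalue.* We have $|\phi|^2=n+O_P(\eta n)$ and $\phi^\top\mathbf Z\phi=O_P(nR)$. The Rayleigh quotient at $\phi$ gives
$$\ell\ge|\phi|^2+\phi^\top\mathbf Z\phi/|\phi|^2.\tag{10}$$
So $\ell\ge(1-\gamma/4)n$ with probability tending to one. On this event and (4), the eigenvalue equation gives $\phi^\top(\ell-\mathbf Z)^{-1}\phi=1$. Substituting
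$$(\ell-\mathbf Z)^{-1}=\ell^{-1}+\ell^{-2}\mathbf Z+\ell^{-2}\mathbf Z(\ell-\mathbf Z)^{-1}\mathbf Z$$
yields $\ell=|\phi|^2+F(\ell)/\ell$.

Uniformly for $z\ge(1-\gamma/4)n$, we have $F(z)=O_P(nR)$ and $F'(z)=O_P(R)$. Hence $\ell=n+O_P(\eta n)$, and then $F(\ell)/\ell-F(n)/n=O_P(\eta R)$. Now (9) proves (3). ∎

The row-sum condition holds automatically when $k\le(1-\gamma)\theta n$. The spectral gap cannot be dropped. With two equally likely orthogonal profiles, $\phi\equiv1$ is a top eigenfunction, but $\lambda_1(\mathbf P)$ is the size of the larger class and fluctuates on the scale $\sqrt n$.

**Proposition 2.** *Optimal Rate for Independent Correlations.* Suppose the correlations outside the anomalous block are independent, with fixed mean $\mu>0$ and variance $\sigma^2$. For every $k=o(n)$ and every anomalous block,
$$\rho=\mu+\frac{1-\mu+\sigma^2/\mu+G_n}{n}+(\bar b-\mu)\frac{k^2}{n^2}+o_P\Big(\frac1n+\frac{k^2}{n^2}\Big),\qquad G_n\Rightarrow\mathcal N(0,2\sigma^2).$$

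*Proof.* Here $\theta=\mu$, $\phi=1$, $S=Q=0$ and $\beta=\sigma^2/\mu^2-1$. Proposition 1 applies for large $n$, with $\gamma=1/2$ and $L=1/\mu$. Expanding $(n-\mathbf A)^{-1}$ gives
$$\mu\Gamma=(\bar b-\mu)k^2/n+O(k/n+k^3/n^2).$$
Finally, $G_n=\mu\,\mathbf 1^\top\mathbf H\mathbf 1/n$ is $2/n$ times a sum of $(1+o(1))n^2/2$ independent, bounded, centered variables of variance $\sigma^2$. ∎

For $k=O(n^m)$, this gives $|\rho-\mu|=O_P(n^{-\min\{1,2-2m\}})$. Since $\rho$ is bounded, both conclusions of [1, Proposition 1] follow. The displayed terms show that the new exponent cannot be improved. The case $k=0$ is the theorem of [2].

### C. Critical Anomaly Size

We now let the threshold depend on $n$ and on the model. The anomalies of interest in CAD are those that look normal one at a time.

**Definition 1.** Fix $\delta>0$ with $\theta+\delta\le1$. A set of $k\ge2$ anomalies is *disguised* if each of its profiles has law $\nu$ and $\mathbb P(\bar b\ge\theta+\delta)\to1$. One example is a set of *$k$ copies*: all anomalies share one profile $V\sim\nu$, and $\bar b=1$.

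The principal score *detects size $k$* if there are deterministic thresholds $\tilde\rho_n$ such that $\mathbb P(\rho>\tilde\rho_n)$ tends to $0$ without anomalies, and tends to $1$ for every sequence of disguised sets of size $k$.

**Proposition 3.** *Critical Anomaly Size.* Suppose Assumptions 1 and 2 hold. Let $k\ge2$, and define $k_*$ by (1).

(a) If $\omega\to0$ and $k/k_*\to\infty$, the principal score detects size $k$.

(b) Suppose $\|\phi^2-1\|_4\le C\omega$, $\liminf s>0$ and $k/k_*\to0$. Then, for any thresholds, the false alarm probability plus the probability of missing $k$ copies stays bounded away from zero.

*Proof.* Put $\Delta=k^2/(\theta n)$. The three terms of the maximum in (1) are the values of $k$ at which $\Delta$ equals $1$, $\omega\sqrt n$ and $\omega k$. Without anomalies, (3) gives $\ell=n+O_P(1+\omega\sqrt n)$.

(a) Split the sequence according to which term attains the minimum in (1). First suppose $k/(\theta n)\to\infty$. The bound $\lambda_1(\mathbf P)\ge1+\bar b(k-1)$ gives $\ell/n\to\infty$ in probability, so the rule $\ell>2n$ works.

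In the other case, $\Delta\gg1+\omega\sqrt n+\omega k$. Every profile has law $\nu$, so
$$|\phi|^2=n+O_P(\omega\sqrt n+\omega k),\qquad \mathbb E\sum_{a\in K}|\phi_a-1|\le k\omega=o(k).$$
It follows that
$$\phi^\top\mathbf B\phi=\bar b\,k(k-1)+o_P(k^2),\qquad |\phi_K|^4=k^2+o_P(k^2).\tag{11}$$
Thus $\phi^\top\mathbf A\phi-|\phi_K|^4\ge\delta k^2/(3\theta)-k$ with probability tending to one. Inequality (10) and the estimate of $\phi^\top\mathbf W\phi$ in (5) hold for all $k\le n$ and all $\mathbf B$. They give
$$\ell-n\ge\delta\Delta/4-O_P\big(1+k/\sqrt n+\omega\sqrt n+\omega k\big).$$
Since $k/\sqrt n\le\sqrt\Delta$, the rule $\ell>n+\delta\Delta/8$ works.

(b) Here $k=o(\theta n)$, so Proposition 1 applies, with $R=O(1+\Delta)$ and $\Gamma=O(\Delta)$. Also $\Delta=o(s+\omega k)$ and $k/\sqrt n\le\sqrt\Delta=o(s+\omega k)$. For $k$ copies, (3) and (5) give
$$\ell-n-\beta=X+o_P(s+\omega k),\qquad X=\sum_{i\in N}(\phi_i^2-1)+\frac{\phi_N^\top\mathbf H\phi_N}{n}+k\big(\phi(V)^2-1\big).$$
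The three terms of $X$ are centered and uncorrelated, so $\operatorname{Var}X\sim s^2+\omega^2k^2$.

The first and third terms have fourth moments $O(n^2\omega^4)$ and $O(k^4\omega^4)$. The second has bounded fourth moment. Indeed, a product of four of its summands has zero mean unless every index is repeated, which leaves $O(n^4)$ products. So $X$ has bounded kurtosis.

Hölder's inequality now gives $\mathbb EX_+=\mathbb EX_-\ge c\sqrt{\operatorname{Var}X}$. By the Paley–Zygmund inequality, each of $X$ and $-X$ exceeds $c'\sqrt{\operatorname{Var}X}$ with probability at least $c'$. The same argument applies when $k=0$.

Consequently, $\ell>n+\beta$ has probability bounded below without anomalies, and $\ell<n+\beta$ has probability bounded below with $k$ copies. Every threshold incurs one of these two errors. ∎

In plain words, the signal $\Delta$ must exceed three sources of noise. Individual correlations contribute noise of order $1$. The normal profiles contribute $\omega\sqrt n$. The anomalous profiles contribute $\omega k$, because they can all fluctuate in the same direction.

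### D. Pearson Correlations over Growing Windows

**Assumption 3.** The window length $M$ tends to infinity with $n$, at any rate. Each normal stream consists of $M$ independent copies of a fixed variable $Y$ with mean $0$, variance $1$ and all moments finite. The background entries are the absolute Pearson correlations.

Let $g(x)=\mathbb E|\langle x,U\rangle|$, $\mu=\int g\,d\nu$ and $h=g/\mu-1$.

**Proposition 4.** *Background Parameters.* Under Assumption 3, Assumption 2 holds for large $n$, and
$$\theta\sim\sqrt{\frac2{\pi M}},\qquad \|S\|\to0,\qquad \omega\to0,\qquad \beta\to\frac\pi2-2,\qquad s^2=n\omega^2+\pi-2+o(1).$$
If also $\|h\|_4\le C\|h\|_2$, then $\omega=(2+o(1))\|h\|_2$ and $\|\phi^2-1\|_4\le C'\omega$.

*Proof.* For a stream $Y_1,\dots,Y_M$ with profile $U\neq0$, and any profile $x$, write
$$J=\sum_tx_tY_t,\qquad \bar Y=\frac1M\sum_tY_t,\qquad \bar V=\frac1M\sum_t(Y_t^2-1).$$
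Since $\sum_tx_t=0$,
$$\sqrt M\langle x,U\rangle=J\,(1+\bar V-\bar Y^2)^{-1/2}.\tag{12}$$
Each moment of $J$, $\sqrt M\bar Y$ and $\sqrt M\bar V$ is bounded uniformly in $x$ and $M$. So the event $|\bar V-\bar Y^2|>1/2$ has probability smaller than every power of $1/M$. This gives $\sup_x\mathbb E\langle x,U\rangle^4\le CM^{-2}$.

By the central limit theorem, the four variables $\sqrt M\langle U_i,U_j\rangle$ along a four-cycle of normal streams converge to independent standard Gaussians. In particular $\mu\sim\sqrt{2/(\pi M)}$. Let $T_0=T/\mu-1\otimes1$. Then
$$\operatorname{tr}T_0^4=\mathbb E\prod_{ij\in\{12,23,34,41\}}(P_{ij}/\mu-1)\to0 .$$
The expectation converges because the product is bounded in $L^2$, by Cauchy–Schwarz and the independence of opposite edges.

Hence $\|T_0\|\to0$. It follows that $\theta\sim\mu$, $\|S\|\to0$ and $\|\phi-1\|_2\to0$, and that Assumption 2 holds. As $\phi$ is bounded, $\omega\to0$. Also $\|Q\|_2\le C\|S\|\,\|S\|_2\to0$. Thus $\phi_1W_{12}$, $\phi_1H_{12}$ and $\phi_1\phi_2H_{12}$ each differ from $P_{12}/\mu-1$ by $o(1)$ in $L^2$. The variance of the last variable tends to $\pi/2-1$, which gives the claims about $\beta$ and $s$.

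Finally, write $\phi=\alpha+\psi$ with $\alpha$ constant and $\psi\perp1$, so that $0\le1-\alpha\le\|\psi\|_2^2$. Let $\Pi$ be the projection onto $1^\perp$. Then
$$\theta\psi=\alpha\mu h+\Pi T\psi,\qquad \|\Pi T\psi\|_2=o(\theta\|\psi\|_2),\qquad \|\Pi T\psi\|_\infty\le2L\theta\|\psi\|_2 .$$
Therefore $\|\psi-h\|_2=o(\|h\|_2)$ and $\|\psi\|_4\le C\|h\|_4$. Also $\|h\|_2\le\|T_0\|\to0$. The last assertion follows from $\phi^2-1=2(\phi-1)+(\phi-1)^2$. ∎

It remains to find $\omega$. Let $\kappa_3=\mathbb EY^3$ and $\kappa_4=\mathbb EY^4-3$. Define $\tau^2=\operatorname{Var}\Lambda(Y)$, where
$$\Lambda(y)=2\kappa_3^3\Big(y^3-\tfrac32\kappa_3y^2-3y\Big)-\kappa_4\Big(y^4-2(\kappa_4+3)y^2-4\kappa_3y\Big).$$
Let $\chi$ be the characteristic function of $Y$. *Cramér's condition* is $\limsup_{|v|\to\infty}|\chi(v)|<1$. It holds whenever $Y$ has a density.

**Proposition 5.** *Dependence on the Data Distribution.* Under Assumption 3:

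(a) If $Y$ is Gaussian, then $\omega=0$.

(b) If $Y$ satisfies Cramér's condition and $(\kappa_3,\kappa_4)\ne(0,0)$, then $\tau>0$ and $\omega\sim\dfrac{\tau}{12M^{3/2}}$.

(c) If $Y$ is uniform on $\{-1,1\}$, then $\omega\asymp1/M$.

In all three cases, $\|\phi^2-1\|_4\le C\omega$.

*Proof.* (a) The profile is uniform on the sphere of centered unit vectors, so $h=0$.

(b) Call a unit profile $x$ *flat* if $\sum_tx_t^6\le2\,\mathbb EY^6/M^2$. A normal profile is flat except with probability smaller than every power of $1/M$. Put $m_j=\sum_tx_t^j$. For flat $x$,
$$m_1=0,\qquad m_2=1,\qquad \max_t|x_t|=O(M^{-1/3}),\qquad \sum_t|x_t|^j=O(M^{1-j/2})\quad(j\le6).$$
We claim that, uniformly over flat $x$,
$$\sqrt M\,g(x)=c_M+\sqrt{\frac2\pi}\;\frac{\kappa_3^2m_3^2-\kappa_4m_4}{24}+O(M^{-7/4}),\tag{13}$$
where $c_M$ does not depend on $x$. Below, $\tilde O$ hides powers of $\log M$.

*Step 1: removing the denominator.* Let $G$ be the cubic Taylor polynomial of $(1+z)^{-1/2}$, evaluated at $z=\bar V-\bar Y^2$. By (12) and the moment bounds following it,
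$$\sqrt M\,g(x)=\mathbb E[|J|G]+O(M^{-2}).\tag{14}$$
Put $\Psi(u)=\mathbb E[G\cos uJ]$. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos uz)u^{-2}du$ gives
$$\mathbb E[|J|G]=\frac2\pi\int_0^\infty\frac{\Psi(0)-\Psi(u)}{u^2}\,du.\tag{15}$$

*Step 2: frequencies $|u|\le\log M$.* Write $\mathbb E[Ge^{iuJ}]=\Phi(u)\,\mathbb E_uG$, where $\Phi(u)=\prod_t\chi(ux_t)$. Here $\mathbb E_u$ integrates against the product of the complex measures $e^{iux_ty}\,\mathbb P(Y\in dy)/\chi(ux_t)$. Each has total mass one, so cumulants add over $t$ and the moment–cumulant formula applies.

Fix some polynomials of $Y$, and let $\kappa(v)$ be their joint cumulant under $e^{ivy}\,\mathbb P(Y\in dy)/\chi(v)$. This function is smooth near $0$, and $\kappa(-v)=\overline{\kappa(v)}$. Since $m_1=0$ and $m_2=1$,
$$\sum_t\kappa(ux_t)=M\kappa(0)+c_2u^2+ic_3m_3u^3+\tilde O(M^{-1})$$
with real constants $c_2,c_3$.

Apply this to the joint cumulants of $(\bar V,\bar Y)$ under $\mathbb E_u$. Those of order one have the form $(c_2u^2+ic_3m_3u^3)/M+\tilde O(M^{-2})$. Those of order two have the form $c_0/M+\tilde O(M^{-2})$, with $c_0$ real. Those of higher order are $O(M^{-2})$. Hence every mixed moment of degree at least three is $\tilde O(M^{-2})$.

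Apart from monomials of such degrees, $G=1-\bar V/2+\bar Y^2/2+3\bar V^2/8$. Therefore
$$\mathbb E_uG=1+\frac{\alpha_0+\alpha_2u^2+i\alpha_3m_3u^3}{M}+\tilde O(M^{-2}),$$
where the $\alpha_j$ are real and depend only on the law of $Y$.

Taylor expansion of $\log\chi$ gives
$$\operatorname{Re}\log\Phi=-\frac{u^2}2+\frac{\kappa_4m_4u^4}{24}+\tilde O(M^{-2}),\qquad \operatorname{Im}\log\Phi=-\frac{\kappa_3m_3u^3}6+\tilde O(M^{-3/2}).$$
Multiplying and taking real parts,
$$\Psi(u)=e^{-u^2/2}\Big(1+\frac{\alpha_0+\alpha_2u^2}{M}+\frac{\kappa_4m_4u^4}{24}-\frac{\kappa_3^2m_3^2u^6}{72}\Big)+r(u),\tag{16}$$
with $r(u)=\tilde O(M^{-2})$ in this range.

*Step 3: frequencies $|u|>\log M$.* Cramér's condition implies $|\chi(v)|\le e^{-c\min(v^2,1)}$ for all $v$. The coordinates with $x_t^2\ge1/(2M)$ carry at least half of $|x|^2$. By flatness and Hölder's inequality, there are at least $cM$ of them.

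The polynomial $G$ is a combination of monomials, each involving at most six of the $Y_t$, and the absolute values of its coefficients have bounded sum. Factoring out the other coordinates gives $|\Psi(u)|\le Ce^{-c\min(u^2,M)}$. So if (16) defines $r$ on all of $\mathbb R$, then $\|r\|_\infty=\tilde O(M^{-2})$.

*Step 4: integration.* The function $r$ is even, and $\|r^{(20)}\|_\infty\le C$ because $\mathbb E|J^{20}G|\le C$. The Landau–Kolmogorov inequality on $\mathbb R$ gives
$$\|r''\|_\infty\le C\|r\|_\infty^{9/10}\|r^{(20)}\|_\infty^{1/10}=O(M^{-7/4}).$$
Thus $|r(u)-r(0)|\le CM^{-7/4}\min(u^2,1)$. Insert (16) into (15), and use
$$\int_0^\infty u^2e^{-u^2/2}du=\sqrt{\pi/2},\qquad \int_0^\infty u^4e^{-u^2/2}du=3\sqrt{\pi/2}.$$
This proves (13).

*Step 5: a random profile.* Let $x$ be the profile of a normal stream $X_1,\dots,X_M$. Then $\sqrt M\,m_3$ and $Mm_4$ are its sample skewness and kurtosis. They are smooth functions of the first four sample moments near the population values, and they are polynomially bounded in $M$ everywhere. Taylor's formula gives
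$$M(\kappa_3^2m_3^2-\kappa_4m_4)=\text{const}+\frac1M\sum_t\Lambda(X_t)+O_{L^4}(M^{-1}).$$
Center (13), noting that non-flat profiles contribute negligibly since $g\le1$. We obtain
$$\|h\|_2=\frac{\tau+o(1)}{24M^{3/2}},\qquad \|h\|_4=O(M^{-3/2}).$$
The polynomial $\Lambda$ is nonconstant, and Cramér's condition forces $Y$ to have infinite support. So $\tau>0$, and Proposition 4 completes (b).

(c) Let $x$ be the profile of a sign stream with mean $\bar X=a/\sqrt M$. Outside an event of exponentially small probability, $|\bar X|\le1/3$, and we assume this. Here $\bar V=0$. By Lindeberg's theorem, $(J,\sqrt M\bar Y)$ tends to a standard Gaussian pair, uniformly in these $x$. So (14) gives
$$\sqrt M\,g(x)=\mathbb E|J|+\frac{\sqrt{2/\pi}+o(1)}{2M},\qquad \mathbb E|J|=\frac2\pi\int_0^\infty\frac{1-\Phi(u)}{u^2}\,du .$$
With $u=t\sqrt{M(1-\bar X^2)}$ and $M_\pm=M(1\pm\bar X)/2\ge M/3$,
$$\Phi(u)=\cos^{M_+}\!\big((1-\bar X)t\big)\,\cos^{M_-}\!\big((1+\bar X)t\big).$$

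First replace $\Phi$ by $\Phi1_{t\le\pi/2}$. In this range $|\Phi(u)|\le e^{-cu^2}$. The expansion $\log\cos v=-v^2/2-v^4/12+O(v^6)$ near $0$ then gives the value $\sqrt{2/\pi}\,(1+m_4/12)+O(M^{-2})$ in place of $\mathbb E|J|$.

For $j\ge1$, the integral of $|\Phi|\,dt$ over $|t-\pi j|\le\pi/2$ is $O(M^{-1/2})$. So restoring this interval changes the value by $O(1/(j^2M))$. For fixed $j$, bounded $a$ and $t=\pi j+v/\sqrt M$,
$$(-1)^{jM}\Phi=e^{-v^2/2-\pi^2j^2a^2/2}+o(1),$$
with a Gaussian bound in $v$ on the interval. By dominated convergence, for bounded $a$,
$$M\Big(\sqrt{\frac{\pi M}2}\,g(x)-1\Big)=\frac7{12}-\frac2{\pi^2}\sum_{j\ge1}\frac{(-1)^{jM}}{j^2}e^{-\pi^2j^2a^2/2}+o(1).$$
The preceding estimates also bound the left side uniformly on $|\bar X|\le1/3$. The variable $a$ is asymptotically standard Gaussian. For either parity of $M$, the series is a continuous, nonconstant function of $a$. Hence $\|h\|_2\asymp\|h\|_4\asymp1/M$, and Proposition 4 applies. ∎

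### E. Put Together

**Proposition 6.** *Limit Law and Power.* Suppose Assumptions 1 and 3 hold, and $Y$ falls under one of the three cases of Proposition 5. Then both parts of Proposition 3 apply. Without anomalies, and for any growth rate of $M$,
$$\frac{\ell-n+2-\pi/2}{\sqrt{\pi-2+n\omega^2}}\Rightarrow\mathcal N(0,1).\tag{17}$$
Suppose further that $M=o(n^2)$ and $\theta\omega\sqrt n\to0$. Consider a disguised set with $\bar b\to b$ in probability and $bk^2/(\theta ns)\to d<\infty$. Then the left side of (17) converges to $\mathcal N(d,1)$.

*Proof.* Propositions 4 and 5 verify the hypotheses of Proposition 3. For the limit laws, number the $n-k=(1-o(1))n$ normal streams first. Let $h_*(x,y)=\phi(x)\phi(y)(S+Q)(x,y)$. As an operator, $\|h_*\|\le L^2\|S(I-S)^{-1}\|\to0$. We have
$$\frac1s\Big(\sum_{i\in N}(\phi_i^2-1)+\frac{\phi_N^\top\mathbf H\phi_N}n\Big)=\sum_jd_j,\qquad d_j=\frac1s\Big(\phi_j^2-1+\frac2n\sum_{i<j}h_*(U_i,U_j)\Big).$$
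By (2), the $d_j$ are martingale differences. They satisfy
$$\sum_j\mathbb Ed_j^2\to1,\qquad \sum_j\mathbb Ed_j^4\le\frac{Cn(\omega^4+n^{-2})}{s^4}=O(1/n).$$
Expand the squares in the sum of conditional variances. Its random part consists of cross terms with $\phi_j^2-1$, products for distinct $i,i'$, and diagonal terms. Their variances are at most, respectively,
$$\frac{Cn\omega^2\|h_*\|^2}{s^4},\qquad C\|h_*\|^2\|h_*\|_2^2,\qquad \frac Cn .$$
All three tend to zero. A martingale whose conditional variances sum to $1+o_P(1)$, and whose increments have fourth moments summing to $o(1)$, is asymptotically standard normal [13, Corollary 3.1]. With (3) and Proposition 4, this proves (17).

With anomalies, $\Delta=k^2/(\theta n)=O(s)$. Since $\theta n\to\infty$ and $\omega=O(\theta^2)$, we have $s=o(\theta n)$. Thus $k=o(\theta n)$, and Proposition 1 applies with error $o_P(s)$. Expanding $(n-\mathbf A)^{-1}$ and using (11) and $\theta\to0$ gives $\Gamma=b\Delta+o_P(s)$.

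Two terms remain. By (5), $\phi_N^\top\mathbf H\phi_K/n=O_P(\sqrt{\theta\Delta})=o_P(s)$. Also $|\phi_K|^2-k=O_P(k\omega)=o_P(s)$, because
$$k^2\omega^2/s^2=O(\theta n\omega^2/s)=O(\theta\omega\sqrt n)\to0 .$$
So the limit is shifted by $d$. ∎

In case (b) of Proposition 5, the asymptotic variance of $\lambda_1(\mathbf P)$ in (17) is
$$\frac1M\Big[2\Big(1-\frac2\pi\Big)+\frac{\tau^2}{72\pi}\cdot\frac n{M^3}\Big].$$
The first term is the value $2\sigma^2$ predicted by independent entries. That prediction is therefore asymptotically correct if and only if $n=o(M^3)$. For sign data, the corresponding condition is $n=o(M^2)$.

## IV. EXAMPLES AND EVALUATION

The evaluation in this section is analytic; we report no numerical experiments.

### A. Fixed Windows

**Proposition 7.** *Failure of Every Threshold.* Fix $M\ge3$. Under Assumption 1 with Pearson correlations, let the normal streams have a fixed positive density on $\mathbb R^M$, with any dependence across time. Let $\bar\nu$ be the law of a profile multiplied by an independent fair sign.

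If $\bar\nu$ is uniform on the sphere of centered unit vectors, the principal score detects every size $k\gg\sqrt n$ and no size $k=o(\sqrt n)$. Otherwise it detects no size $k=o(n)$.

*Proof.* The kernel is fixed, bounded and positive almost everywhere. Every top eigenfunction therefore has a strict sign, so the top eigenvalue is simple and Assumption 2 holds.

If $\bar\nu$ is uniform, then $\phi=1$ and $\omega=0$. Also $s$ is a positive constant, because $S\ne0$. Both parts of Proposition 3 apply, with $k_*\asymp\sqrt n$.

Conversely, suppose $\omega=0$. Then $\int|\langle x,y\rangle|\,d\bar\nu(y)=\theta$ for $\nu$-almost every $x$. By continuity and full support, this holds on the whole sphere. An even finite signed measure on a sphere is determined by this cosine transform [14, Section 3.5], so $\bar\nu$ is uniform.

In the non-uniform case, $\omega$ is therefore a positive constant. Hence $k_*\asymp n$, and Proposition 3(b) applies. ∎

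### B. Comparison of Models

Table 1 collects the consequences of (1). The first row assumes $\sigma>0$. The last three rows assume Assumption 3 and $M=O(n^2)$.

*Table 1. Orders of magnitude of the critical anomaly size*

| Background | $\theta$ | $\omega$ | $k_*$ |
|---|---|---|---|
| Independent entries, as in [1] | $1$ | $0$ | $n^{1/2}$ |
| Fixed window, non-uniform $\bar\nu$ | $1$ | $1$ | $n$ |
| Gaussian data | $M^{-1/2}$ | $0$ | $n^{1/2}M^{-1/4}$ |
| Cramér data, $(\kappa_3,\kappa_4)\ne(0,0)$ | $M^{-1/2}$ | $M^{-3/2}$ | $\max\{n^{1/2}M^{-1/4},\ n^{3/4}M^{-1},\ nM^{-2}\}$ |
| Sign data | $M^{-1/2}$ | $M^{-1}$ | $\max\{n^{1/2}M^{-1/4},\ (n/M)^{3/4},\ nM^{-3/2}\}$ |

We draw three conclusions.

1. In the model of [1], a calibrated threshold overcomes degeneration as soon as $k\gg\sqrt n$.
2. For actual correlations on a fixed window with non-uniform $\bar\nu$, no calibration overcomes it at any sublinear size. The cause is the dependence that the independent model omits.
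3. Growing windows connect these two situations. The transitions occur at $n\asymp M^3$ and $n\asymp M^4$ for Cramér data, and at $n\asymp M^2$ and $n\asymp M^3$ for sign data.

## V. CONCLUSION & FUTURE WORK

We replaced the degeneration bound of [1] by an expansion that holds for dependent correlations. We used it to find how many anomalies the principal score needs under the best threshold. For Pearson correlations, the answer depends on the window length and on the distribution of the data.

Two questions remain. The first is the order of $\omega$ for general lattice distributions, such as request counts, and for non-Gaussian laws with $\kappa_3=\kappa_4=0$. Propositions 1 and 4 cover these laws under Assumption 3, but Proposition 5 does not. The second is how to estimate the threshold from past windows, since the thresholds constructed here use the background law.

## REFERENCES

[1] Z. Chen, X. Yu, Y. Ling, B. Song, W. Quan, X. Hu and E. Yan, "Correlated anomaly detection from large streaming data," arXiv preprint, December 2018.

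[2] Z. Füredi and J. Komlós, "The eigenvalues of random symmetric matrices," *Combinatorica* 1, 233–241, 1981.

[3] A. Chakrabarty, R. S. Hazra and M. Podder, "Largest eigenvalue of positive mean Gaussian matrices," arXiv:2409.05858.

[4] D. Banerjee, S. S. Mukherjee and D. Pal, "Edge spectra of Gaussian random symmetric matrices with correlated entries," arXiv:2409.11381.

[5] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli* 6, 113–167, 2000.

[6] A. Chatterjee and J. Huang, "Fluctuation of the largest eigenvalue of a kernel matrix with application in graphon-based random graphs," arXiv:2401.01866.

[7] B. Aalipur, "Distributional limits for eigenvalues of graphon kernel matrices," arXiv:2601.04584.

[8] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," arXiv:1202.3155.

[9] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," arXiv:1507.05343.

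[10] E. Arias-Castro, S. Bubeck and G. Lugosi, "Detecting positive correlations in a multivariate sample," arXiv:1202.5536.

[11] P. Hall, *The Bootstrap and Edgeworth Expansion*, Springer, 1992.

[12] P. Hall, "Central limit theorem for integrated square error of multivariate nonparametric density estimators," *J. Multivariate Anal.* 14, 1–16, 1984.

[13] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, Academic Press, 1980.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.
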